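\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sd}{\sigma_{\mathrm{dl}}}
\newcommand{\su}{\sigma_{\mathrm{ul}}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Distributed Perceptron over Stale and Noisy Links:\\ Sharp Noise Rates and Finite Mistake Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jain, Raj, Prakash and Varma showed that a client-server perceptron with mean staleness $S-1$ and link-noise energy $V$ makes at most $SR^2/\gamma^2+\sqrt{SAV}/\gamma$ expected weighted mistakes in $A$ rounds. We improve this in two ways. For their algorithm and assumptions, we prove a family of bounds that contains theirs. If the noise law is fixed or local work is bounded, it reduces the leading term to $\sqrt{gA\nu}/\gamma$. Here $\nu$ is the noise energy \emph{after} averaging, and $g$ is the period of the staleness profile, which is $1$ whenever fresh updates have positive weight. This term is optimal within a factor $\sqrt{\pi/2}$ for every profile. We then remove the square-root growth by mixing damped increments in place of models. Uplink noise then costs only a constant, bounded downlink noise allows a finite total of mistakes, and Gaussian noise allows $O(\sqrt{\log A})$. Under second moments alone, with downlink power $P_r$ for model version $r$, we determine the minimax total up to an absolute constant: it is $(R^2/\gamma^2)(S+\sum_r\sd^2/P_r)$. The finite bounds yield stabilization of the server classifier over noisy links.
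\end{abstract}

\section{Introduction}

On data of radius $R$ and margin $\gamma$, the perceptron stops erring after $R^2/\gamma^2$ updates, however long it runs \cite{rosenblatt,novikoff}. Iterative parameter mixing (IPM) keeps this property when clients train in parallel and a server averages their models \cite{mcdonald}. Jain, Raj, Prakash and Varma \cite{jain} extended IPM to late, missing and noisy messages. Their server gives total weight $\alpha_s$ to updates of age $s$, and their main theorem bounds the weighted mistakes in $A$ rounds by
\begin{equation}
\E[K_A]\le \frac{SR^2}{\gamma^2}+\frac{\sqrt{SAV}}{\gamma},
\qquad S=1+\sum_s s\alpha_s,
\label{eq:old}
\end{equation}
where $V$ is the noise energy of one round trip. To our knowledge this is the best bound available for the model. In it, staleness multiplies the cost of noise, averaging over many clients gains nothing, and any noise at all destroys the finite mistake budget. We ask which of these effects are real.

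Optimization theory suggests that the first need not be. For delayed stochastic gradient methods, delay affects only lower-order terms \cite{agarwal,arjevani,stich}. We borrow two tools from that literature: auxiliary iterates \cite{mania,stich}, and generating functions for delayed recursions \cite{arjevani}. Its theorems rely on smoothness, however. A perceptron run is a discontinuous function of its starting point, and it can turn centered noise into a drift. In fact we show that \eqref{eq:old} has the right order for every profile if noise tails and local work are both unrestricted. A better rate must therefore use one of these two quantities or change the protocol.

Federated learning over noisy channels supplies candidate changes. Wei and Shen \cite{wei} analyze transmission of model differences and growing transmit power for smooth strongly convex losses. Upadhyay and Hashemi \cite{upadhyay} find that downlink noise is the more harmful kind for smooth nonconvex losses. Skipping uninformative uploads is also a known device \cite{lag}. Our second algorithm combines these ideas with Krasnosel'ski\u{\i}--Mann damping \cite{bauschke}. The ingredients are not new. What we add are mistake bounds for their combination, and a converse that applies to all protocols.

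\textbf{Our Contributions.}
\begin{itemize}
\item For the algorithm of \cite{jain}, we prove a bound that includes \eqref{eq:old} as a special case. Under a fixed noise law or bounded local work, it replaces $SV$ by $g\nu$ in the leading term (Theorem~\ref{thm:model}). With $\alpha_0>0$ and $n$ equally weighted clients on uncorrelated links, the gain is a factor $\sqrt{Sn}$. Proposition~\ref{prop:lower} gives a matching lower bound.
\item For damped increment mixing, we prove a bound whose only horizon-dependent quantity is the tail of the downlink noise (Theorem~\ref{thm:inc}). If that noise has norm at most $B$, then $\E[K_\infty]\le S(2R^2+4RB+\su^2)/\gamma^2$, with no amplification on either link.
\item Under the noise assumptions of \cite{jain}, we find the optimal tradeoff between mistakes and downlink power up to an absolute constant (Corollary~\ref{cor:rates} and Theorem~\ref{thm:minimax}).
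\item We extend eventual correctness of the server, proved in \cite{jain} for noiseless links, to noisy ones (Theorem~\ref{thm:stab}).
\end{itemize}

\section{System Model and Two Staleness-Profile Perceptrons}

We work in the model of \cite{jain}. Client $i\in\{1,\dots,m\}$ owns a finite multiset $T_i$ of examples in $\R^D\times\{\pm1\}$, and $T$ is their union.

\begin{definition}[Margin and radius]\label{def:data}
There is a unit vector $w^\star$ such that every $(x,y)\in T$ has $y\ip{w^\star}{x}\ge\gamma>0$ and $\norm{x}\le R$.
\end{definition}

\subsection{Staleness profile and aggregation rules}

The server iterates are $w_t$, with $w_t=0$ for $t\le0$. In round $t\ge0$ an arbitrary, possibly history-dependent set $\cA_t$ of clients reports. Client $i\in\cA_t$ has worked from version $t-s_{i,t}$, where $s_{i,t}\in\{0,\dots,\tau\}$ is its combined downlink and turnaround lag. It has run the perceptron on $T_i$ for one or more epochs, in any order, adding $yx$ to its vector $w$ whenever $y\ip{w}{x}\le0$. Let $k_{i,t}$ be the number of these updates and $u_{i,t}$ their sum.

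\paragraph{Weights and padding}
Fix a probability vector $\bm\alpha=(\alpha_0,\dots,\alpha_\tau)$. The clients of staleness $s$ form a bucket. They receive weights $\mu_{i,t}\ge0$, determined by the buckets, that sum to $\alpha_s$. An empty bucket is given a virtual client of weight $\alpha_s$, with no noise and no mistakes. Sums over $i$ include the virtual clients, so for every function $F$,
\begin{equation}
\sum_i\mu_{i,t}F(s_{i,t})=\sum_{s=0}^\tau\alpha_sF(s).
\label{eq:profile}
\end{equation}

\paragraph{Model mixing}
This is the algorithm of \cite{jain}. A client starts from $w_{t-s_{i,t}}+\delta_{i,t}$ and sends back $w_{i,t}=w_{t-s_{i,t}}+\delta_{i,t}+u_{i,t}$. The uplink adds $\xi_{i,t}$, and the server averages:
\begin{equation}
w_{t+1}=\sum_s\alpha_sw_{t-s}+\bar u_t+n_t,\qquad
\bar u_t:=\sum_i\mu_{i,t}u_{i,t},\qquad
n_t:=\sum_i\mu_{i,t}(\delta_{i,t}+\xi_{i,t}).
\label{eq:model}
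\end{equation}

\paragraph{Increment mixing}
Algorithm~\ref{alg:inc} keeps the same weights, cache and local perceptron. It writes $\Pi_\rho$ for projection onto the ball of radius $\rho$ about the origin. The server must know whether $k_{i,t}=0$; clients in \cite{jain} already report $k_{i,t}$ alongside their staleness. The default parameters $\beta=\frac12$, $\rho=\infty$, $G_r=1$ need no knowledge of the data, the noise or the horizon.

\begin{algorithm}[ht]
\caption{Staleness-profile perceptron with damped increment mixing}
\label{alg:inc}
\begin{algorithmic}[1]
\STATE Fix a damping factor $\beta\in(0,1)$, a radius $\rho\in(0,\infty]$ and gains $G_1,G_2,\ldots>0$.
\STATE Version $r\ge1$ is transmitted as $G_rw_r$. Versions $r\le0$ are known to be zero.
\FOR{$t=0,1,2,\dots$}
\FORALL{$i\in\cA_t$, with $r=t-s_{i,t}$}
\STATE Client $i$ starts from $w_r+\hat\delta_{i,t}$, where $\hat\delta_{i,t}=\delta_{i,t}/G_r$ if $r\ge1$ and $\hat\delta_{i,t}=0$ otherwise.
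\STATE It reports $(k_{i,t},s_{i,t})$. If $k_{i,t}>0$, it also sends $u_{i,t}$, which arrives as $u_{i,t}+\xi_{i,t}$.
\ENDFOR
\STATE $w_{t+1}\leftarrow\Pi_\rho\big(\sum_s\alpha_sw_{t-s}+\beta\sum_{i:\,k_{i,t}>0}\mu_{i,t}(u_{i,t}+\xi_{i,t})\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Noise model}

The history $H_t$ consists of all variables attached to rounds before $t$. Adding the arrivals and stalenesses of round $t$ gives $\cF_t$. Adding to $\cF_t$ the output of client $i$ gives $\cG_{i,t}$. That output is $w_{i,t}$ under model mixing and $(u_{i,t},k_{i,t})$ under increment mixing.

\begin{definition}[Centered noise with bounded second moment \cite{jain}]\label{def:noise}
For all $t$ and $i\in\cA_t$,
\[
\E[\delta_{i,t}\mid\cF_t]=0,\quad \E[\norm{\delta_{i,t}}^2\mid\cF_t]\le\sd^2,\qquad
\E[\xi_{i,t}\mid\cG_{i,t}]=0,\quad \E[\norm{\xi_{i,t}}^2\mid\cG_{i,t}]\le\su^2 .
\]
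We put $V:=\sd^2+\su^2$.
\end{definition}

Two further quantities describe the noise without restricting it. The \emph{aggregate energy} $\nu$ is any bound on $\sup_t\E\norm{n_t}^2$. One may always take $\nu=(\sd+\su)^2$. If the noise vectors of a round are pairwise uncorrelated given $\cF_t$, one may take
\begin{equation}
\nu=V\sup_t\E\sum_{i\in\cA_t}\mu_{i,t}^2\ \le\ V\sum_s\alpha_s^2 .
\label{eq:nu}
\end{equation}
The \emph{tail energies} at level $B\ge0$ are given by any numbers $\sd(B)\in[0,\sd]$ and $\su(B)\in[0,\su]$ such that, for all $i$ and $t$,
\[
\E[(\norm{\delta_{i,t}}-B)_+^2\mid\cF_t]\le\sd(B)^2,\qquad
\E[(\norm{\xi_{i,t}}-B)_+^2\mid\cG_{i,t}]\le\su(B)^2 .
\]
We call the noise \emph{uniformly square integrable} if both can be taken to vanish as $B\to\infty$. This holds, for example, when each link has a fixed conditional law with finite variance.

\section{Expected Weighted Mistake Bounds}

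\subsection{Performance metric and profile constants}

As in \cite{jain}, we count
\[
\kappa_t:=\sum_i\mu_{i,t}k_{i,t},\qquad K_A:=\sum_{t=0}^{A-1}\kappa_t .
\]
The profile has mean lag $S:=\sum_s(s+1)\alpha_s$ and \emph{period} $g:=\gcd\{s+1:\alpha_s>0\}$. Always $g\le S$, and $g=1$ if $\alpha_0>0$. For $\ell\in\mathbb Z$ define
\[
h_\ell:=0\ \ (\ell<0),\qquad h_0:=1,\qquad h_\ell:=\sum_s\alpha_sh_{\ell-1-s}\ \ (\ell\ge1),
\]
\[
\bar h_\ell:=\frac gS\,\mathbf 1\{g\text{ divides }\ell\},\qquad
f_\ell:=h_\ell-\bar h_\ell,\qquad
\Lambda:=\sum_{\ell\ge-\tau-1}|f_\ell| .
\]
Thus $h$ is the response of the averaging recursion to a unit impulse, $\bar h$ is its lasting part, and $f$ is its transient. Lemma~\ref{lem:renewal} shows that $\Lambda$ is finite, and at most $7$ for the uniform profile.

\subsection{Main theorems}

Definitions~\ref{def:data} and~\ref{def:noise} are in force throughout.

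\begin{theorem}[Model mixing]\label{thm:model}
Under \eqref{eq:model}, the following hold for every $A\ge1$.
\begin{itemize}
\item[(a)] For every $B\ge0$,
\begin{equation}
\E[K_A]\le\frac{S\big(R^2+4(1+2\Lambda)RB\big)}{\gamma^2}
+\frac{\sqrt{A\,(g\nu_B+SV_B)}}{\gamma},
\label{eq:main-a}
\end{equation}
where $\nu_B:=\min\{\nu,8B\sqrt\nu\}$ and $V_B:=\sd(B)^2+\su(B)^2+2\min\{B,\sd\}\,\su(B)$.
\item[(b)] If $k_{i,t}\le N$ for all $i$ and $t$, then
\begin{equation}
\E[K_A]\le\frac{SR^2}{\gamma^2}+\frac{\sqrt{gA\nu}}{\gamma}
+\Big(\frac{2SR(\sd+\Lambda\sqrt\nu)}{\gamma^2}\Big)^{2/3}(NA)^{1/3}.
\label{eq:main-b}
\end{equation}
\end{itemize}
Consequently, if the noise is uniformly square integrable or the number of local epochs is bounded,
\begin{equation}
\limsup_{A\to\infty}\frac{\E[K_A]}{\sqrt A}\le\frac{\sqrt{g\nu}}{\gamma}.
\label{eq:limsup}
\end{equation}
\end{theorem}

\begin{remark}[Special cases]
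At $B=0$ we have $\nu_0=0$ and $V_0\le V$, so \eqref{eq:main-a} contains \eqref{eq:old}. For the uniform profile on uncorrelated links with noise of norm at most $B$, \eqref{eq:nu} and \eqref{eq:main-a} give, for any participation pattern,
\[
\E[K_A]\le\frac{S(R^2+60RB)}{\gamma^2}+\frac1\gamma\sqrt{\frac{AV}{\tau+1}} .
\]
The corresponding term in \eqref{eq:old} is $\sqrt{AV(1+\tau/2)}/\gamma$, which is larger by a factor of order $\tau$.
\end{remark}

\begin{theorem}[Increment mixing]\label{thm:inc}
Run Algorithm~\ref{alg:inc}. For $B\ge0$ and $A\ge1$ let
\[
M:=\frac{R^2+2RB}{\beta}+\su^2,\qquad
\Delta_A:=\E\sum_{t<A}\sum_i\mu_{i,t}\big(\norm{\hat\delta_{i,t}}-B\big)_+^2 .
\]
Then
\begin{align}
\E[K_A]&\le\frac{SM}{\gamma^2}+\frac1\gamma\sqrt{\frac{S\Delta_A}{\beta(1-\beta)}}
&&\text{if }\rho=\infty,\label{eq:inc-a}\\
\E[K_A]&\le\frac{SM}{\gamma^2}+\frac{\Delta_A}{\beta(1-\beta)M}
&&\text{if }\rho=\beta M/\gamma.\label{eq:inc-b}
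\end{align}
Neither bound requires the downlink noise to be centered.
\end{theorem}

We say that version $r$ is sent with \emph{power} $P_r>0$ if the transmitted vector always has squared norm at most $P_r$. For such a schedule put
\[
\Theta_A:=\sum_{t<A}\ \sum_{s<t}\alpha_s\frac{\sd^2}{P_{t-s}}\ \le\ \sum_{r=1}^{A-1}\frac{\sd^2}{P_r},
\qquad\text{so that}\qquad \Theta_\infty=\sum_{r\ge1}\frac{\sd^2}{P_r}.
\]
Call the downlink noise $\varsigma$-sub-Gaussian if $\Prob(\norm{\delta_{i,t}}>x\mid\cF_t)\le2\exp(-x^2/\varsigma^2)$ for all $x\ge0$. Centered Gaussian noise qualifies with $\varsigma=2\sd$ in every dimension.

\begin{corollary}[Rates]\label{cor:rates}
Let $\beta=\frac12$.
\begin{itemize}
\item[(i)] With $\rho=\infty$ and $G_r=1$, downlink noise of norm at most $B$ gives
\[
\E[K_\infty]\le S(2R^2+4RB+\su^2)/\gamma^2 .
\]
With the same parameters, $\E[K_A]$ is $O(\sqrt{\log A})$ for sub-Gaussian downlink noise, $O(A^{1/p})$ if its conditional $p$th moments are bounded for some $p>2$, and $o(\sqrt A)$ if $\sd(B)\to0$.
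\item[(ii)] For sub-Gaussian downlink noise, suitable $\rho$ and $G_r$ use power $P_r=O(\log(r+1))$ and give
\[
\E[K_\infty]\le S(6R^2+\su^2)/\gamma^2+1 .
\]
\item[(iii)] Under Definition~\ref{def:noise} alone, for any schedule $(P_r)$, suitable $\rho$ and $G_r$ respect the schedule and give
\begin{equation}
\E[K_A]\le\frac{2R^2+\su^2}{\gamma^2}\,(S+\Theta_A),\qquad 1\le A\le\infty .
\label{eq:power}
\end{equation}
\end{itemize}
\end{corollary}

\begin{remark}[Accounting for power]
Unlimited amplification would make any additive noise negligible, so comparisons must account for power. Model mixing does not use bounded power. On the instances of Proposition~\ref{prop:lower}(a), which include Gaussian noise, the mean squared norm of its iterates reaches order $A$ while it makes order $\sqrt A$ mistakes. Part (ii) has finitely many expected mistakes at logarithmic power. Part (iii) with $P_r=A\sd^2/S$ has at most $2S(2R^2+\su^2)/\gamma^2$ at linear power, for every admissible noise.
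\end{remark}

\section{Proofs of Theorems~\ref{thm:model} and~\ref{thm:inc}}

Both proofs compare progress along $w^\star$ with growth in norm \cite{novikoff}, and both use the tail weights $c_j:=\sum_{s\ge j}\alpha_s$ of \cite{jain}. The new step is to treat part of the noise as an error in the client's starting point. Such an error is paid for only when a mistake occurs.

Since $c_0=1$ and $c_j-c_{j+1}=\alpha_j$, any scalars or vectors $x_{-1},x_0,\dots,x_\tau$ satisfy
\begin{equation}
\sum_{j=0}^\tau c_jx_{j-1}=\sum_{j=0}^\tau c_jx_j+x_{-1}-\sum_{s=0}^\tau\alpha_sx_s .
\label{eq:shift}
\end{equation}
When $\alpha_s>0$, the set $\{0,\dots,s\}$ contains exactly $(s+1)/g$ multiples of $g$. Hence
\begin{equation}
\sum_{j=0}^\tau c_j=S,\qquad \sum_{j=0}^\tau c_j\bar h_j=1,\qquad \sum_{j=0}^\tau c_j\bar h_j^2=\frac gS .
\label{eq:sums}
\end{equation}

\subsection{Single-client inequalities}

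\begin{lemma}[Perceptron run from a perturbed start]\label{lem:single}
Suppose a run starts at $v+a$ and makes $k$ updates with sum $u$. Then $\ip{w^\star}{u}\ge\gamma k$, $\norm u\le Rk$, and
\begin{equation}
\norm{v+u}^2\le\norm v^2+R^2k-2\ip au .
\label{eq:single}
\end{equation}
Moreover, for $\beta\in(0,1)$ and $B\ge0$,
\begin{equation}
\norm{v+\beta u}^2\le\norm v^2+\beta(R^2+2RB)k+\frac{\beta}{1-\beta}(\norm a-B)_+^2 .
\label{eq:damped}
\end{equation}
\end{lemma}

\begin{proof}
The first two claims follow from Definition~\ref{def:data}. An update at $w$ has $\ip w{yx}\le0$, so it raises $\norm w^2$ by at most $R^2$. Thus $\norm{v+a+u}^2\le\norm{v+a}^2+R^2k$, and expanding gives \eqref{eq:single}. For \eqref{eq:damped}, insert \eqref{eq:single} into the identity
\[
\norm{v+\beta u}^2=(1-\beta)\norm v^2+\beta\norm{v+u}^2-\beta(1-\beta)\norm u^2
\]
and use
\[
-2\ip au\le2BRk+2(\norm a-B)_+\norm u\le2BRk+(1-\beta)\norm u^2+\frac{(\norm a-B)_+^2}{1-\beta}.\qedhere
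\]
\end{proof}

For $\norm a\le B$, the constant $R^2+2RB$ is the familiar one for the perceptron with update threshold $RB$ \cite{krauth}. Damping is what handles larger perturbations.

The proof also gives $\gamma k\le\norm u\le2\norm{v+a}+R\sqrt k$, so $k\le4\norm{v+a}/\gamma+R^2/\gamma^2$. By induction on $t$, all iterates and mistake counts of both algorithms are square integrable. This justifies the expectations below.

\subsection{The transient of the averaging recursion}

The first assertion of the next lemma is the renewal theorem for finitely supported laws \cite[Ch.~XIII]{feller}. We include the short proof.

\begin{lemma}[Summable transient]\label{lem:renewal}
$\Lambda<\infty$, and $f_\ell=\sum_s\alpha_sf_{\ell-1-s}$ for $\ell\ge1$. For the uniform profile, $\Lambda\le7$.
\end{lemma}

\begin{proof}
Both $h$ and $\bar h$ satisfy the recursion for $\ell\ge1$. With $Q(z)=\sum_s\alpha_sz^{s+1}$,
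\[
\sum_{\ell\ge0}f_\ell z^\ell=\frac1{1-Q(z)}-\frac{g/S}{1-z^g}.
\]
In the closed unit disc, $Q(z)=1$ exactly at the $g$th roots of unity $\omega$, and there $\omega Q'(\omega)=S$. Both fractions therefore have principal part $1/(S(1-z/\omega))$ at $\omega$. Their difference is rational with no pole in the closed disc, so $f_\ell$ decays geometrically.

For the uniform profile let $L=\tau+1$, so that $g=1$ and $S=(L+1)/2$. Cut $h_1,h_2,\dots$ into blocks of length $L$. The first block has entries $L^{-1}(1+1/L)^{\ell-1}\in[1/L,3/L]$.

Entry $j$ of any later block is a convex combination of the entries of the preceding block. Its coefficient on old entry $i$ is at least $1/L$ if $j\le i$. If $j>i$, the coefficient is at least $i/L^2$, through new entries $1,\dots,i$. All these combinations thus share a common part of mass $\sum_ii/L^2\ge\frac12$. So the intervals spanned by successive blocks are nested, and their lengths at least halve. Each contains the limit $1/S$, which gives $\sum_{\ell\ge1}|f_\ell|\le4$. Finally $|f_0|\le1$, and the negative indices contribute $L/S\le2$.
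\end{proof}

\subsection{Global recursions for model mixing}

Consider square-integrable splittings $\delta_{i,t}=\delta'_{i,t}+\delta''_{i,t}$ and $\xi_{i,t}=\xi'_{i,t}+\xi''_{i,t}$, determined by $H_{t+1}$. Require both parts of $\delta_{i,t}$ to be centered given $\cF_t$, and both parts of $\xi_{i,t}$ to be centered given $\cG_{i,t}$. All parts vanish for virtual clients. Write $n_t=n'_t+n''_t$ accordingly, and let $U,W\ge0$ satisfy, for all $i$ and $t$,
\begin{equation}
\E\big[\norm{n_t}^2-\norm{n''_t}^2\big]\le U,\qquad
\E\big[\norm{\delta''_{i,t}}^2+\norm{\xi''_{i,t}}^2-2\ip{\xi''_{i,t}}{\delta'_{i,t}}\ \big|\ \cF_t\big]\le W .
\label{eq:UW}
\end{equation}

We define an auxiliary cache $(v_{t,0},\dots,v_{t,\tau})$ in which $n'_t$ takes its lasting form at once. Start from $v_{0,j}=0$ and set
\begin{align}
\hat v_{t,0}&:=\sum_s\alpha_sv_{t,s}+\bar u_t+n''_t,\qquad \hat v_{t,j}:=v_{t,j-1}\quad(1\le j\le\tau),\label{eq:mix}\\
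v_{t+1,j}&:=\hat v_{t,j}+\bar h_jn'_t\quad(0\le j\le\tau).\label{eq:spread}
\end{align}
It differs from the true cache only by the transient:
\begin{equation}
e_{t,j}:=w_{t-j}-v_{t,j}=\sum_{r=0}^{t-1}f_{t-1-j-r}\,n'_r .
\label{eq:error}
\end{equation}
To see this, induct on $t$. For $j\ge1$ we have $e_{t+1,j}=e_{t,j-1}-\bar h_jn'_t$, and $-\bar h_j=f_{-j}$. For $j=0$, \eqref{eq:model} gives $e_{t+1,0}=\sum_s\alpha_se_{t,s}+f_0n'_t$, and the recursion in Lemma~\ref{lem:renewal} applies.

If $\alpha_s>0$, then $f_{-1-s}=-g/S$. So for every client of positive weight,
\begin{equation}
\epsilon_{i,t}:=\delta'_{i,t}+e_{t,s_{i,t}}-\frac gS\,n'_t
=\delta'_{i,t}+\sum_{r=0}^{t}f_{t-1-s_{i,t}-r}\,n'_r .
\label{eq:eps}
\end{equation}
The coefficients in the last sum have total absolute value at most $\Lambda$. Define the potentials
\[
\Phi_t:=\sum_{j=0}^\tau c_j\,\E\ip{w^\star}{v_{t,j}},\qquad
\Psi_t:=\sum_{j=0}^\tau c_j\,\E\norm{v_{t,j}}^2 .
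\]

\begin{lemma}[One-round inequalities for the auxiliary cache]\label{lem:global}
For every $t\ge0$,
\begin{align}
\Phi_{t+1}&\ge\Phi_t+\gamma\,\E[\kappa_t],\label{eq:Phi}\\
\Psi_{t+1}&\le\Psi_t+R^2\E[\kappa_t]+2R\,\E\sum_i\mu_{i,t}k_{i,t}\norm{\epsilon_{i,t}}+W+\frac gS\,U.\label{eq:Psi}
\end{align}
\end{lemma}

\begin{proof}
\emph{Progress.} By \eqref{eq:shift} and \eqref{eq:sums},
\[
\sum_jc_jv_{t+1,j}=\sum_jc_jv_{t,j}+\bar u_t+n_t .
\]
Since $\E[n_t]=0$ and $\ip{w^\star}{\bar u_t}\ge\gamma\kappa_t$, this gives \eqref{eq:Phi}.

\emph{Norm, step \eqref{eq:mix}.} By \eqref{eq:profile} and convexity,
\[
\norm{\hat v_{t,0}}^2\le\sum_i\mu_{i,t}\norm{v_{t,s_{i,t}}+\delta''_{i,t}+u_{i,t}+\xi''_{i,t}}^2 .
\]
Fix a real client and drop the subscripts $i,t$. Its starting point is $v+a$, with $v=v_{t,s}+\delta''$ and $a=e_{t,s}+\delta'$. We have $v+u=w_{i,t}-e_{t,s}-\delta'$, and $w_{i,t}-e_{t,s}$ is $\cG_{i,t}$-measurable. Therefore
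\[
\E[\ip{\xi''}{v+u}\mid\cF_t]=-\E[\ip{\xi''}{\delta'}\mid\cF_t].
\]
Also, $v_{t,s}$ is $\cF_t$-measurable and $\delta''$ is centered. With \eqref{eq:single} and \eqref{eq:UW} we get
\[
\E[\norm{v+u+\xi''}^2\mid\cF_t]\le\norm{v_{t,s}}^2+W+\E[R^2k-2\ip au\mid\cF_t].
\]
This holds trivially for virtual clients. Sum with weights $\mu_{i,t}$ and apply \eqref{eq:profile} and \eqref{eq:shift}:
\begin{equation}
\sum_jc_j\E\norm{\hat v_{t,j}}^2\le\Psi_t+W+R^2\E[\kappa_t]
-2\,\E\sum_i\mu_{i,t}\ip{e_{t,s_{i,t}}+\delta'_{i,t}}{u_{i,t}} .
\label{eq:step1}
\end{equation}

\emph{Norm, step \eqref{eq:spread}.} The vector $\sum_jc_j\bar h_j\hat v_{t,j}$ equals $\frac gS(\bar u_t+n''_t)$ plus an $\cF_t$-measurable vector, and $n'_t$ is centered given $\cF_t$. Expanding the squares and using \eqref{eq:sums},
\begin{align}
\Psi_{t+1}-\sum_jc_j\E\norm{\hat v_{t,j}}^2
&=\frac gS\,\E\big[2\ip{n'_t}{\bar u_t}+2\ip{n'_t}{n''_t}+\norm{n'_t}^2\big]\notag\\
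&\le\frac{2g}S\,\E\ip{n'_t}{\bar u_t}+\frac gS\,U .
\label{eq:step2}
\end{align}
The inner products in \eqref{eq:step1} and \eqref{eq:step2} add up to $-2\E\sum_i\mu_{i,t}\ip{\epsilon_{i,t}}{u_{i,t}}$. Now $\norm{u_{i,t}}\le Rk_{i,t}$ gives \eqref{eq:Psi}.
\end{proof}

\subsection{Lyapunov potential and conclusion for Theorem~\ref{thm:model}}

Write $K=\E[K_A]$ and $X=\E\sum_{t<A}\sum_i\mu_{i,t}k_{i,t}\norm{\epsilon_{i,t}}$. Cauchy--Schwarz gives $\Phi_A^2\le S\Psi_A$. Summing Lemma~\ref{lem:global} from $\Phi_0=\Psi_0=0$ then yields
\begin{equation}
\gamma^2K^2\le SR^2K+2SRX+A(gU+SW).
\label{eq:master}
\end{equation}
We use the following implication for nonnegative numbers:
\begin{equation}
K^2\le aK+b^2+c^{3/2}K^{1/2}\quad\Longrightarrow\quad K\le a+b+c .
\label{eq:solve}
\end{equation}
Indeed, if $K>a+b+c$, then $K^2>aK+bK+cK\ge aK+b^2+c^{3/2}K^{1/2}$.

\emph{Part (a).} Take
\[
\delta'=\Pi_B\delta-\E[\Pi_B\delta\mid\cF_t],\qquad \xi'=\Pi_B\xi-\E[\Pi_B\xi\mid\cG_{i,t}].
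\]
Then $\delta''$ is the centered version of $\delta-\Pi_B\delta$, a vector of norm $(\norm\delta-B)_+$, and likewise for $\xi''$. Centering does not increase second moments. So, given $\cF_t$, the second moments of $\delta''$, $\xi''$ and $\delta'$ are at most $\sd(B)^2$, $\su(B)^2$ and $\min\{B,\sd\}^2$. Hence $W=V_B$ is admissible in \eqref{eq:UW}.

Next, $\norm{\delta'},\norm{\xi'}\le2B$, so $\norm{n'_t}\le4B$. The difference $\norm{n_t}^2-\norm{n_t-n'_t}^2$ is at most $\norm{n_t}^2$ and at most $2\norm{n_t}\norm{n'_t}$. Hence $U=\nu_B$ is admissible.

Finally, \eqref{eq:eps} gives $\norm{\epsilon_{i,t}}\le2B(1+2\Lambda)$, so $X\le2B(1+2\Lambda)K$. Now \eqref{eq:master} and \eqref{eq:solve} with $c=0$ prove \eqref{eq:main-a}.

\emph{Part (b).} Take $\delta'=\delta$ and $\xi'=\xi$, so that $W=0$ and $U=\nu$. By \eqref{eq:eps}, \eqref{eq:profile} and Minkowski's inequality,
\[
\Big(\E\sum_i\mu_{i,t}\norm{\epsilon_{i,t}}^2\Big)^{1/2}
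\le\sd+\Big(\sum_s\alpha_s\,\E\Big\lVert\sum_{r=0}^tf_{t-1-s-r}\,n_r\Big\rVert^2\Big)^{1/2}
\le\sd+\Lambda\sqrt\nu .
\]
Since $k_{i,t}^2\le Nk_{i,t}$, Cauchy--Schwarz gives $X\le\sqrt{NKA}\,(\sd+\Lambda\sqrt\nu)$. Then \eqref{eq:master} and \eqref{eq:solve} prove \eqref{eq:main-b}.

\emph{The limit.} For uniformly square integrable noise, divide \eqref{eq:main-a} by $\sqrt A$, let $A\to\infty$, and then let $B\to\infty$. With at most $E$ epochs, use \eqref{eq:main-b} with $N=E\max_i|T_i|$. \qed

\subsection{Lyapunov potential and conclusion for Theorem~\ref{thm:inc}}

Fix a real number $\lambda\in[0,\rho]$ and put $b_t=\E\norm{w_t-\lambda w^\star}^2$. The point $\lambda w^\star$ lies in the ball, so projection does not increase the distance to it. By convexity, and because $u_{i,t}=0$ when $k_{i,t}=0$,
\[
\norm{w_{t+1}-\lambda w^\star}^2\le\sum_i\mu_{i,t}
\big\lVert w_{t-s_{i,t}}+\beta u_{i,t}-\lambda w^\star+\beta\mathbf 1\{k_{i,t}>0\}\xi_{i,t}\big\rVert^2 .
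\]
Condition the $i$th term on $\cG_{i,t}$. The cross term with $\xi_{i,t}$ vanishes, and its square contributes at most $\beta^2\su^2\mathbf 1\{k_{i,t}>0\}\le\beta^2\su^2k_{i,t}$. Apply \eqref{eq:damped} with $v=w_{t-s_{i,t}}$ and $a=\hat\delta_{i,t}$, together with $\ip{w^\star}{u_{i,t}}\ge\gamma k_{i,t}$. This gives
\[
b_{t+1}\le\sum_s\alpha_sb_{t-s}+(\beta^2M-2\beta\lambda\gamma)\,\E[\kappa_t]
+\frac\beta{1-\beta}\,\E\sum_i\mu_{i,t}(\norm{\hat\delta_{i,t}}-B)_+^2 .
\]
The potential $\sum_jc_jb_{t-j}$ is nonnegative and starts at $S\lambda^2$. Telescoping with \eqref{eq:shift}, and writing $K=\E[K_A]$,
\begin{equation}
0\le S\lambda^2+(\beta^2M-2\beta\lambda\gamma)K+\frac{\beta\Delta_A}{1-\beta}.
\label{eq:inc-master}
\end{equation}
If $\rho=\infty$, choose $\lambda=\beta\gamma K/S$. Then $\gamma^2K^2\le SMK+S\Delta_A/(\beta(1-\beta))$, and \eqref{eq:solve} gives \eqref{eq:inc-a}. If $\rho=\beta M/\gamma$, choose $\lambda=\rho$ and divide \eqref{eq:inc-master} by $\beta^2M$ to get \eqref{eq:inc-b}. \qed

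\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Infinite horizons follow by monotone convergence.

(i) Here $\Delta_A\le A\,\sd(B)^2$, so \eqref{eq:inc-a} gives, for every $B$,
\[
\E[K_A]\le\frac{S(2R^2+4RB+\su^2)}{\gamma^2}+\frac{2\sd(B)\sqrt{SA}}\gamma .
\]
Noise bounded by $B$ has $\sd(B)=0$. For sub-Gaussian noise we may take
\begin{equation}
\sd(B)^2\le\int_0^\infty4x\exp\big(-(B+x)^2/\varsigma^2\big)\,dx\le2\varsigma^2\exp(-B^2/\varsigma^2),
\label{eq:subg}
\end{equation}
and we choose $B=\varsigma\sqrt{\ln A}$. If the $p$th moments are at most $C$, we may take $\sd(B)^2\le CB^{2-p}$, and we choose $B=A^{1/p}$. In the last case choose $B=A^{1/4}$.

(ii) Take $B=R$, so $M=6R^2+\su^2$. Set $\rho=M/(2\gamma)$ and $G_r^2=2(\varsigma/R)^2\ln(r+1)$. The power is $G_r^2\rho^2$. Applying \eqref{eq:subg} with $\varsigma/G_r$ in place of $\varsigma$,
\[
\Delta_A\le\sum_{r\ge1}\frac{R^2}{(r+1)^2\ln(r+1)}\le\frac{\pi^2/6-1}{\ln2}\,R^2\le R^2 .
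\]
The last term of \eqref{eq:inc-b} is then at most $4R^2/M<1$.

(iii) Take $B=0$, $\rho=M/(2\gamma)$ and $G_r=\sqrt{P_r}/\rho$. Then $\Delta_A\le\rho^2\Theta_A$, and \eqref{eq:inc-b} gives \eqref{eq:power}.
\end{proof}

\section{Stabilization in the Noisy Case}

With a finite mistake budget, the counting argument of \cite[Theorem~2]{jain} extends to noisy links. It needs one added condition, so that noise cannot keep hiding the server's errors from the clients.

Call $w$ \emph{correct} if $y\ip wx>0$ on all of $T$. Let $N_{\mathrm{bad}}$ count the rounds $t\ge0$ in which $w_t$ is not correct. Let $T_{\mathrm{hit}}$ be the first round with a correct iterate, and $T_{\mathrm{stab}}$ the first round from which all iterates are correct.

\begin{theorem}[Stabilization over noisy links]\label{thm:stab}
Suppose Algorithm~\ref{alg:inc} has $\E[K_\infty]\le\bar K<\infty$. Assume there are $p_{\min},\mu_{\min},q>0$ such that:
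\begin{itemize}
\item[(L1)] $\Prob(i\in\cA_t,\ s_{i,t}=0\mid H_t)\ge p_{\min}$ for all $i$ and $t$, and each client of staleness $0$ has weight at least $\mu_{\min}$;
\item[(L2)] $\Prob(\ip{\delta_{i,t}}{z}\le0\mid\cF_t)\ge q$ for all $z\in\R^D$, all $t$ and all $i\in\cA_t$.
\end{itemize}
Then $T_{\mathrm{stab}}<\infty$ almost surely, and
\[
\E[T_{\mathrm{hit}}]\le\E[N_{\mathrm{bad}}]\le\frac{\bar K}{\mu_{\min}\,p_{\min}\,q}.
\]
If only the uplink is noisy, then also $T_{\mathrm{stab}}\le(\tau+1)N_{\mathrm{bad}}$.
\end{theorem}

\begin{remark}
Equal weights within buckets give $\mu_{\min}=\alpha_0/m$. Conditionally symmetric noise gives $q=\frac12$.
\end{remark}

\begin{proof}
Condition on $H_t$, and suppose $w_t$ errs on some $(x,y)\in T_i$. With probability at least $p_{\min}q$, client $i$ arrives with staleness $0$ and $\ip{\hat\delta_{i,t}}{yx}\le0$. Its starting point then errs on $(x,y)$ too, so its first epoch contains an update. Thus
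\[
\E[\kappa_t\mid H_t]\ge\mu_{\min}\,p_{\min}\,q\,\mathbf 1\{w_t\text{ is not correct}\}.
\]
Summing over $t$ bounds $\E[N_{\mathrm{bad}}]$. We have $T_{\mathrm{hit}}\le N_{\mathrm{bad}}$, and $T_{\mathrm{stab}}$ is finite whenever $N_{\mathrm{bad}}$ is.

Now let $\delta\equiv0$. If $w_{t-\tau},\dots,w_t$ are all correct, no client errs in round $t$, so no uplink noise enters. Then $w_{t+1}$ is a positive multiple of a convex combination of correct vectors, and by induction all later iterates are correct. So for each $t<T_{\mathrm{stab}}$ there is an incorrect $w_r$ with $\max\{0,t-\tau\}\le r\le t$; for $t\le\tau$ one can take $r=0$. Each $r$ serves at most $\tau+1$ values of $t$.
\end{proof}

\section{Lower Bounds}

\subsection{Model mixing}

Part (a) below matches \eqref{eq:limsup}. Part (b) shows that $\sqrt{SAV}$ is the true order when neither hypothesis of \eqref{eq:limsup} is imposed uniformly in $A$.

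\begin{proposition}[Sharpness of Theorem~\ref{thm:model}]\label{prop:lower}
Fix any profile. Let $D=1$, let every example be $(\gamma,+1)$, let $\xi\equiv0$, and let each client run until it makes no more mistakes.
\begin{itemize}
\item[(a)] Let every bucket contain $b$ equally weighted clients in every round. Let the $\delta_{i,t}$ be i.i.d., centered, and of variance $V>0$, so that $\nu=V\sum_s\alpha_s^2/b$. Then
\[
\liminf_{A\to\infty}\frac{\E[K_A]}{\sqrt A}\ge\sqrt{\frac2\pi}\,\frac{\sqrt{g\nu}}\gamma .
\]
\item[(b)] For each $A>\tau+1$ and $V>0$, there is a centered downlink noise of variance $V$ for which, with one client per bucket,
\[
\E[K_A]\ge\Big(1-\frac\tau A\Big)\frac{\sqrt{S(A-S)V}}{2\gamma}.
\]
\end{itemize}
\end{proposition}

\begin{proof}
Every returned model is positive, so $w_t\ge0$ for all $t$. By \eqref{eq:model} and \eqref{eq:shift},
\begin{equation}
w_{t+1}-\sum_s\alpha_sw_{t-s}=\gamma\kappa_t+n_t,\qquad
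\sum_jc_j\E[w_{t-j}]=\gamma\,\E[K_t].
\label{eq:oned}
\end{equation}

(a) Let $I$ be an initial segment of one residue class of rounds modulo $g$. If $\alpha_s>0$, then $g$ divides $s+1$, so every nonzero term of $\sum_{t\in I}w_{t-s}$ also occurs in $\sum_{t\in I}w_{t+1}$. Summing the first identity in \eqref{eq:oned} over $I$ gives $\gamma\sum_{t\in I}\kappa_t\ge-\sum_{t\in I}n_t$.

Hence $\gamma K_A$ is at least the sum of the running maxima of $g$ random walks. Each has $L=\lfloor A/g\rfloor$ i.i.d.\ centered steps of variance $\nu$. By the Erd\H os--Kac theorem \cite{erdoskac}, such a maximum divided by $\sqrt{\nu L}$ converges in law to the absolute value of a standard normal variable, whose mean is $\sqrt{2/\pi}$. Fatou's lemma gives the claim.

(b) Put $p=S/A$ and $J=\sqrt{V(1-p)/p}$. Independently in each round, let all clients receive noise $-J$ with probability $p$, and $Jp/(1-p)$ otherwise. This law has mean $0$ and variance $V$. In the first case a client of staleness $s$ makes at least $(J-w_{t-s})/\gamma$ mistakes, so
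\[
\gamma\,\E[\kappa_t]\ge p\Big(J-\sum_s\alpha_s\E[w_{t-s}]\Big).
\]
Let $x=\gamma\E[K_A]$. Summing the second identity in \eqref{eq:oned} over $t<A$ gives $S\sum_{r<A-\tau}\E[w_r]\le Ax$. Summing the last display over $t<A-\tau$ then gives
\[
x\ge pJ(A-\tau)-pAx/S=pJ(A-\tau)-x .
\]
Since $pJ=\sqrt{S(A-S)V}/A$, the claim follows.
\end{proof}

With noise $\pm\sqrt V$ in part (a), we have $k_{i,t}\le\sqrt V/\gamma+1$. So \eqref{eq:limsup} is sharp up to the factor $\sqrt{\pi/2}$ even when both of its hypotheses hold.

\subsection{Arbitrary protocols}

A \emph{protocol with power schedule $(P_r)$} is any possibly randomized scheme of the following form.
\begin{itemize}
\item A client working from version $r\ge1$ receives $Y+\delta$, where the server may choose any vector $Y$ with $\norm Y^2\le P_r$. Versions $r\le0$ carry no information about the data.
\item As in both algorithms above, clients keep no state between invocations.
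\item The client passes over its examples at least once and predicts each label before seeing it. Every wrong prediction counts toward $k_{i,t}$. It may then send the server anything, without noise.
\end{itemize}
Mistakes are weighted by the profile as before.

\begin{theorem}[Mistakes versus downlink power]\label{thm:minimax}
Fix a profile, $R\ge\gamma$, a schedule with $P_r\ge\sd^2$, and $\tau<A\le\infty$. Let $D\ge\lfloor R^2/\gamma^2\rfloor$. For every protocol with this schedule there are data, arrivals and noise satisfying Definitions~\ref{def:data} and~\ref{def:noise} such that
\[
\E[K_A]\ge\frac{R^2}{8\gamma^2}\,(S+\Theta_A).
\]
\end{theorem}

\begin{remark}[Minimax rate]
For $\su\le R$, which a constant uplink gain ensures, this matches \eqref{eq:power} within a factor $24$. For any $\su$ and any $\sd>0$, a finite expected total can be guaranteed over the noise class of \cite{jain} if and only if $\sum_r1/P_r<\infty$.
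\end{remark}

\begin{proof}
We combine the standard instance of orthogonal examples with random labels and a noise that erases messages. Let $d=\lfloor R^2/\gamma^2\rfloor\ge R^2/(2\gamma^2)$. Take orthogonal vectors $x_1,\dots,x_d$ of norm $R$, with independent uniform labels $y_j$. The unit vector $\sum_jy_jx_j/(R\sqrt d)$ has margin $R/\sqrt d\ge\gamma$. Every client holds all $d$ examples, and every bucket contains one client in every round.

For a message $Y$ of version $r\ge1$, let $p_r=\sd^2/(\sd^2+P_r)$. Using a fresh coin, set $\delta=-Y$ with probability $p_r$, and $\delta=Yp_r/(1-p_r)$ otherwise. Given $\cF_t$ and $Y$, this noise has mean zero and second moment $\norm Y^2p_r/(1-p_r)\le\sd^2$.

If the message is erased, or if $r\le0$, the client begins with no information about the labels. Its first prediction on each $x_j$ is then wrong with probability $\frac12$. Invocations with $r\le0$ have total weight $\sum_s\alpha_s(s+1)=S$. Since $p_r\ge\sd^2/(2P_r)$, the erased invocations have expected total weight at least $\Theta_A/2$. Averaged over the labels, therefore, $\E[K_A]\ge\frac d2(S+\Theta_A/2)$. One of the finitely many labelings attains at least this average.
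\end{proof}

\section{Discussion}

Bound \eqref{eq:old} suggests keeping the mean staleness as small as possible. For long noisy runs, Theorem~\ref{thm:model} points to a different design. Suppose bucket $s$ always holds $b_s\ge1$ equally weighted clients on uncorrelated links. Then $\nu=V\sum_s\alpha_s^2/b_s$, which is smallest when $\alpha_s$ is proportional to $b_s$, so that all clients count equally whatever their age. The effect is real. On the instance of Proposition~\ref{prop:lower}(a), using only fresh updates gives a leading coefficient of at least $\sqrt{2V/(\pi b)}/\gamma$. The uniform profile gives at most $\sqrt{V/(b(\tau+1))}/\gamma$, which is smaller for every $\tau\ge1$.

The results have limits. The constant $\Lambda$ can be large for nearly periodic profiles, and the gain in Theorem~\ref{thm:model} then appears only at long horizons. Increment mixing needs a reliable zero-mistake flag, and damping costs a factor $1/\beta$ in the noiseless bound. Its power-controlled form needs bounds on $R$, $\gamma$ and the noise. Finally, the noise in Theorem~\ref{thm:minimax} depends on the signal. Definition~\ref{def:noise} permits this, but Gaussian channels need far less power, as Corollary~\ref{cor:rates}(ii) shows.

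\section{Conclusion}

For the staleness-profile perceptron of \cite{jain}, with a fixed noise law or bounded local work, the leading cost of noise is set by the aggregate energy and the period of the profile. Mean staleness enters only lower-order terms. The square-root growth itself comes from mixing noisy models. Mixing damped increments restores a finite mistake budget and eventual correctness under the conditions above, and attains the optimal tradeoff with downlink power up to a constant.

\begin{thebibliography}{99}
\bibitem{rosenblatt} F. Rosenblatt, ``The perceptron: A probabilistic model for information storage and organization in the brain,'' \emph{Psychological Review}, vol.~65, 1958.
\bibitem{novikoff} A. B. J. Novikoff, ``On convergence proofs on perceptrons,'' in \emph{Proc. Symp. Mathematical Theory of Automata}, 1962.
\bibitem{mcdonald} R. McDonald, K. Hall, and G. Mann, ``Distributed training strategies for the structured perceptron,'' in \emph{Proc. NAACL-HLT}, 2010.
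\bibitem{jain} K. Jain, A. Raj, S. Prakash, and G. Varma, ``Distributed perceptron under bounded staleness, partial participation, and noisy communication,'' arXiv:2601.10705, 2026.
\bibitem{agarwal} A. Agarwal and J. C. Duchi, ``Distributed delayed stochastic optimization,'' in \emph{Proc. NeurIPS}, 2011.
\bibitem{arjevani} Y. Arjevani, O. Shamir, and N. Srebro, ``A tight convergence analysis for stochastic gradient descent with delayed updates,'' in \emph{Proc. ALT}, 2020; arXiv:1806.10188.
\bibitem{stich} S. U. Stich and S. P. Karimireddy, ``The error-feedback framework: SGD with delayed gradients,'' \emph{J. Mach. Learn. Res.}, vol.~21, 2020.
\bibitem{mania} H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan, ``Perturbed iterate analysis for asynchronous stochastic optimization,'' \emph{SIAM J. Optim.}, vol.~27, 2017.
\bibitem{wei} X. Wei and C. Shen, ``Federated learning over noisy channels: Convergence analysis and design examples,'' \emph{IEEE Trans. Cogn. Commun. Netw.}, 2022; arXiv:2101.02198.
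\bibitem{upadhyay} A. Upadhyay and A. Hashemi, ``Improved convergence analysis and SNR control strategies for federated learning in the presence of noise,'' arXiv:2307.07406, 2023.
\bibitem{lag} T. Chen, G. B. Giannakis, T. Sun, and W. Yin, ``LAG: Lazily aggregated gradient for communication-efficient distributed learning,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{bauschke} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2011.
\bibitem{krauth} W. Krauth and M. M\'ezard, ``Learning algorithms with optimal stability in neural networks,'' \emph{J. Phys. A}, vol.~20, 1987.
\bibitem{feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~I, 3rd ed. Wiley, 1968.
\bibitem{erdoskac} P. Erd\H os and M. Kac, ``On certain limit theorems of the theory of probability,'' \emph{Bull. Amer. Math. Soc.}, vol.~52, 1946.
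\end{thebibliography}

\end{document}
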